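\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hR}{\widehat{R}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Feedback Stabilization of PIDEs]{Feedback Stabilization of Parabolic
Integro-Differential Equations:\\ A Short Proof and a Corrected Riccati Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a parabolic integro-differential equation with kernel
$e^{-\delta t}$, governed by a positive definite self-adjoint operator $A$ with
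compact resolvent. The main theorem of Dharmatti, Manna and Mukherjee provides a
finite dimensional feedback which stabilizes it in $D(A^{\alpha-1/2})$,
$\frac12\le\alpha\le\frac34$, at any rate $0<\gamma<\delta$. Under a rank
condition on the actuators, which is also necessary, we give a short proof of
all the assertions of that theorem except its Riccati identity, with an explicit
feedback operator. The Riccati identity is false as printed. We prove a
corrected identity, with the same operator bounds and decay estimates, for the
optimal feedback, which is built from a second operator and also uses the memory
term.
\end{abstract}

\maketitle

\section{Introduction}

Linearized models of viscoelastic flow lead to Parabolic Integro-Differential
Equations (PIDE) whose memory acts on the leading term. We study the controlled
system
\begin{align}\label{pide}
\frac{d\by}{dt}+A\by(t)+\int_0^t e^{-\delta(t-s)}A\by(s)\,ds=Bu(t),
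\qquad \by(0)=\by_0,\qquad(\delta>0)
\end{align}
in a real Hilbert space $H$ with norm $|\cdot|$ and inner product
$(\cdot,\cdot)$. The operator $A$ is self-adjoint and positive definite, with
compact resolvent, and $B\in\mathcal L(U,H)$ for a real Hilbert space $U$. Given
$0<\gamma<\delta$, one looks for a feedback, with values in the span of a few
actuators $\psi_1,\dots,\psi_M\in U$, under which $\by$ decays at the rate
$\gamma$.

For the Navier--Stokes equations, Barbu \cite{Ba} and Barbu and Triggiani
\cite{BT} obtained stabilizing feedbacks by minimizing a cost which contains a
fractional power of $A$. Dharmatti, Manna and Mukherjee carried this method over
to \eqref{pide}. Their main theorem \cite[Theorem 5.1]{DMM} takes
$\alpha\in[\frac12,\frac34]$ and $M$ equal to the largest multiplicity of an
unstable mode. It asserts that there is a self-adjoint operator $R$, comparable
to $A^{2\alpha-1}$, such that $u=-\sum_j(B\psi_j,R\by)\psi_j$ stabilizes
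\eqref{pide} at the rate $\gamma$, and such that for all $y\in D(A)$
\begin{align}\label{printed}
\Big(Ay+\int_0^te^{-(\delta-\gamma)(t-s)}Ay(s)\,ds-\gamma y,\,Ry\Big)
+\frac12\sum_{j=1}^M(B\psi_j,Ry)^2=\frac12|A^\alpha y|^2 .
\end{align}
The argument there passes through resolvent operators, Jordan forms, null
controllability, the maximum principle and estimates for an adjoint equation. It
also applies dynamic programming to $\by(t)$ alone. This is not legitimate,
because $\by(t)$ does not determine the accumulated memory, and in fact
\eqref{printed} is false.

Akram and Mitra \cite{AM}, Akram, Bag and Mohan \cite{ABM} and Sistla et al.\
\cite{SAMN,SN} treat equations of this type as coupled systems. They determine
the spectrum of the coupled operator, prove that it generates an analytic
semigroup, and invoke the infinite dimensional Hautus test and the Riccati
theory for bounded observations. They reach a larger range of rates
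($\gamma<\delta+1$ for \eqref{pide}), with a feedback acting on both the state
and the memory. The work closest to ours is \cite{SAMN}, which uses the same
rank condition. The role of the history in optimal feedbacks is studied in
\cite{AB}. For related models, Breiten and Kunisch \cite{BK} design the feedback
from the parabolic part alone, Munteanu \cite{Mu} gives explicit boundary
feedbacks, and Khan, Mahajan and Rodrigues \cite{KMR} give explicit interior
feedbacks with sufficiently many actuators.

Let $0<\gamma<\delta$ and $\alpha\in[\frac12,\frac34]$, and assume the necessary
rank condition \eqref{rank}. We prove the following.
\begin{itemize}
\item Every assertion of \cite[Theorem 5.1]{DMM} other than \eqref{printed}
holds for an explicit operator $R$, with the same number of actuators and the
same memoryless form of the feedback (Theorem \ref{main}(a)).
\item The value operator $\hR$ of the optimal control problem in \cite{DMM}
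obeys the same bounds and a corrected Riccati equation. The optimal feedback,
which includes a memory term, gives the same decay (Theorem \ref{main}(b)).
\item No operator with these bounds satisfies \eqref{printed} for all $t\ge0$
(Proposition \ref{false}). So the printed statement cannot be proved, and the
two results above are what it becomes when the false identity is deleted or
repaired.
\end{itemize}

The main observation is that, in the eigenvalue problem for the closed loop, the
memory only shifts the spectral parameter and multiplies the feedback by a
complex number whose real part has a positive lower bound. A feedback built from
the inverse of a Gramian tolerates both changes. This yields one a priori
estimate, from which part (a) follows by contraction and part (b) by orthogonal
projection. No theorem of control theory is invoked.

Three ingredients are borrowed. The Gramian feedback is the method of Bass (see
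\cite{Ar}). Its tolerance of complex gains is the property of Riccati feedbacks
used by Tuna \cite{Tu} for synchronization. The change of variable \eqref{yp} is
a form of MacCamy's trick (see \cite{HP}).

Section 2 fixes the notation. Section 3 rewrites \eqref{pide} as a differential
system and identifies its unstable modes. The a priori estimate is proved in
Section 4 and the main theorem in Section 5. Section 6 deals with viscoelastic
fluids, and Section 7 comments on the range of the parameters.

\section{Preliminaries}

Let $\{\phi_j\}$ be an orthonormal basis of $H$ with $A\phi_j=\lambda_j\phi_j$
and $0<\lambda_1\le\lambda_2\le\cdots$. We write $y_j=(y,\phi_j)$ for $j\ge1$.

\begin{defi}
Let $u$ be locally square integrable. A solution of \eqref{pide} is a function
$\by\in C([0,\infty);H)$ with $\by(0)=\by_0$ whose coefficients $(\by,\phi_j)$
are locally absolutely continuous and satisfy the equation tested against
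$\phi_j$. For a closed loop we require the coefficients of the $\psi_j$ in the
feedback to be locally square integrable in time.
\end{defi}

Besides elementary analysis, we use two textbook facts (see \cite{Ka}). First, a
bounded perturbation of the generator of a $C_0$-semigroup is again a generator,
with the same domain, and the two semigroups are related by Duhamel's formula.
Second, a densely defined, closed, positive symmetric form $q$ on $H$ is the
form of a unique positive self-adjoint operator $R$. If $y$ is in the form
domain and $q(y,\cdot)=(f,\cdot)$ for some $f\in H$, then $y\in D(R)$ and
$Ry=f$. We write $(Ry,y)$ for $q(y,y)$ on the whole form domain.

\medskip\noindent
\textbf{Notation}: Throughout, $0<\gamma<\delta$ and
$\alpha\in[\frac12,\frac34]$ are fixed, and
\[
\nu=\delta-\gamma>0,\qquad \kappa=\frac{\nu}{1+\nu},\qquad
\rho=\alpha-\frac12\in\Big[0,\frac14\Big].
\]
Given $\psi_1,\dots,\psi_M\in U$, we define $F:\R^M\to H$ by
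$Fv=\sum_jv_jB\psi_j$, so that $F^*y=\{(B\psi_j,y)\}_{j=1}^M$. The space
$\cH_r=D(A^r)\times H$ has the norm $|(y,m)|_r=(|A^ry|^2+|m|^2)^{1/2}$. The
symbol $\|\cdot\|$ denotes the norm of $L^2(0,\infty)$, with values in $H$,
$\cH_0$ or $\R^M$. Constants $C$ do not depend on time, initial data or
controls.

\section{Representation of solutions and spectral analysis}

\subsection{The memory term as a state variable}
Put
\[
y(t)=e^{\gamma t}\by(t),\qquad u(t)=e^{-\gamma t}\sum_{j=1}^Mv_j(t)\psi_j,
\qquad m(t)=A\int_0^te^{-\nu(t-s)}y(s)\,ds .
\]
Then \eqref{pide} becomes
\begin{align}\label{sys}
y'+Ay-\gamma y+m=Fv,\qquad m'+\nu m=Ay,
\end{align}
with initial state $(\by_0,0)$. We abbreviate \eqref{sys} as $x'=\sA x+\sF v$,
where $x=(y,m)$, $\sF v=(Fv,0)$ and $D(\sA)=\cH_1$. In terms of $y$ and $p=y+m$
it reads
\begin{align}\label{yp}
y'=-(A-\gamma-1)y-p+Fv,\qquad p'=(\delta+1)y-(\nu+1)p+Fv .
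\end{align}
The operator in \eqref{yp} is a bounded perturbation of
$\operatorname{diag}(-A,0)$, so $\sA$ generates a $C_0$-semigroup on $\cH_0$.

For $x_0\in\cH_0$ and locally square integrable $v$, the solution of \eqref{sys}
means the mild solution $x\in C([0,\infty);\cH_0)$. Its coefficients $(y_j,m_j)$
solve a linear differential system with forcing $((Fv)_j,0)$ and matrix
\begin{align}\label{mode}
\begin{pmatrix}\gamma-\lambda_j&-1\\ \lambda_j&-\nu\end{pmatrix}.
\end{align}
By uniqueness for these systems, the choice $x_0=(\by_0,0)$ gives the unique
solution of \eqref{pide}, and the formula for $m(t)$ above holds in $H$. We
shall often read the first equation of \eqref{sys} as
\begin{align}\label{heat}
y'+Ay=g,\qquad g=\gamma y-m+Fv .
\end{align}

\begin{lem}\label{der}
If $x_0\in\cH_1$ and $v$ is continuous on $[0,1]$, then, as $h\downarrow0$,
\[
\frac{x(h)-x_0}{h}\to\sA x_0+\sF v(0)\ \text{ in }\cH_0,\qquad
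A^\alpha y(h)\to A^\alpha y(0)\ \text{ in }H .
\]
\end{lem}

\begin{proof}
The first limit follows from Duhamel's formula for \eqref{sys}. The second
follows from Duhamel's formula for \eqref{heat}, since $g$ is bounded on $[0,1]$
and the operator $A^\alpha e^{-tA}$ has norm at most $t^{-\alpha}$, with
$\alpha<1$.
\end{proof}

\subsection{Unstable modes and the rank condition}
Call a matrix stable if its eigenvalues have negative real parts. The matrix
\eqref{mode} has trace $\gamma-\nu-\lambda_j$ and determinant
$(1+\nu)\lambda_j-\gamma\nu$. Hence it is stable exactly when
\[
\lambda_j>\lambda_*:=\max\{\gamma-\nu,\ \kappa\gamma\}.
\]
Note that $\lambda_*<\gamma$. Let
$X_u=\operatorname{span}\{\phi_j:\lambda_j\le\lambda_*\}$, and let $P$ be the
orthogonal projection onto $X_u$. This is the unstable space of \cite{DMM},
since the eigenvalues of \eqref{mode} are $\gamma-\mu_j^\pm$ in the notation
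used there. Our hypothesis on the actuators is the rank condition
\begin{align}\label{rank}
F^*\phi\ne0\quad\text{for every eigenvector $\phi$ of $A$ in $X_u$.}
\end{align}
It is void if $X_u=\{0\}$, and then $M=0$ is allowed.

\begin{rem}\label{nec}
In \cite{DMM} the actuators of the main theorem are supplied by Section 4 of
that paper, under rank assumptions. Assuming \eqref{rank} loses nothing, because
the conclusion implies it. Indeed, let $A\phi=\lambda\phi$, $|\phi|=1$,
$\lambda\le\lambda_*$ and $F^*\phi=0$, and take $\by_0=\phi$. For every control
$v$, the Laplace transform of $(y,\phi)$ is
\[
\frac{\sigma+\nu}{(\sigma+\lambda-\gamma)(\sigma+\nu)+\lambda}.
\]
This fraction is in lowest terms and has a pole with $\re\sigma\ge0$. Thus
$e^{\gamma t}\by\notin L^2(0,\infty;H)$, and the estimates \eqref{decay} below
cannot both hold.
\end{rem}

\begin{rem}\label{gen}
Let $M$ be the largest multiplicity of an eigenvalue $\lambda\le\lambda_*$, as
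in \cite{DMM}. Let $U_0\subset U$ be a finite dimensional subspace such that no
eigenvector in $X_u$ is orthogonal to $BU_0$. Then almost every
$(\psi_1,\dots,\psi_M)\in U_0^M$ satisfies \eqref{rank} (compare \cite{BaT}).
Indeed, $BU_0$ projects onto each unstable eigenspace, so each of the finitely
many Gram determinants
$\det(F^*\phi_i\cdot F^*\phi_j)_{\lambda_i=\lambda_j=\lambda}$ is a nonzero
polynomial on $U_0^M$.
\end{rem}

\section{Internal stabilization by an explicit finite dimensional feedback}

Assume \eqref{rank}. The operator $L=\gamma+1-A$ is positive definite on $X_u$.
On this space define
\[
G=\int_0^\infty e^{-tL}PFF^*e^{-tL}\,dt,\qquad\text{so that}\qquad
LG+GL=PFF^* .
\]
If $(Gy,y)=0$, then $F^*e^{-tL}y=0$ for all $t\ge0$. Distinct exponentials are
linearly independent, so $F^*$ annihilates the component of $y$ in each
eigenspace, and $y=0$ by \eqref{rank}. Hence $G$ is positive definite, and we
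may set
\[
R_0=(2\kappa G)^{-1},\qquad K=F^*R_0P\in\mathcal L(H,\R^M).
\]
Multiplying the equation for $G$ by $R_0$ on both sides gives
$R_0L+LR_0=2\kappa R_0PFF^*R_0$. Therefore, on the complexification of $X_u$,
\begin{align}\label{bass}
\re(Ly,R_0y)=\kappa|F^*R_0y|^2 .
\end{align}

\begin{lem}\label{stab}
The semigroup of \eqref{sys} with $v=-Ky$ is exponentially stable on $\cH_0$.
\end{lem}

\begin{proof}
The pair $(Py,Pm)$ solves an autonomous system in $X_u\times X_u$. Suppose that
this system has an eigenvalue $\sigma$ with $\re\sigma\ge0$ and eigenvector
$(y,m)$. Then $m=Ay/(\sigma+\nu)$, so $y\neq0$ and
\[
(\sigma-\gamma)y+\frac{\sigma+\nu+1}{\sigma+\nu}\,Ay+PFF^*R_0y=0 .
\]
Put $\zeta=1/(\sigma+\nu+1)$. Then $\re\zeta>0$ and
$\re(1-\zeta)\ge1-|\zeta|\ge\kappa$. Multiply the equation by $1-\zeta$ and use
$(\sigma-\gamma)\zeta=1-(\delta+1)\zeta$ to get
\[
\big(\sigma+(\delta+1)\zeta\big)y-Ly+(1-\zeta)PFF^*R_0y=0 .
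\]
Take the inner product with $R_0y$. By \eqref{bass}, the real part is
\[
\re\big(\sigma+(\delta+1)\zeta\big)\,(y,R_0y)
+\big(\re(1-\zeta)-\kappa\big)|F^*R_0y|^2=0 .
\]
The first term is positive and the second is nonnegative, a contradiction. Hence
$(Py,Pm)$ decays exponentially, and so does $v=-Ky$.

On $X_u^\perp\times X_u^\perp$ the uncontrolled semigroup is exponentially
stable. Indeed, if $\lambda_j\ge\gamma+2$, then \eqref{yp} with $v=0$ shows that
$E_j=(\delta+1)y_j^2+p_j^2$ satisfies
\[
E_j'=-2(\delta+1)(\lambda_j-\gamma-1)y_j^2-2(\nu+1)p_j^2\le-2E_j ,
\]
and the finitely many remaining matrices \eqref{mode} with $\lambda_j>\lambda_*$
are stable. Duhamel's formula with the exponentially decaying forcing $(I-P)Fv$
completes the proof.
\end{proof}

From now on we describe a control $v$ by its deviation from this feedback,
\begin{align}\label{w}
w=v+Ky .
\end{align}
Since $K$ is bounded, $x_0$ and $w$ determine $x$ and $v$ uniquely and linearly.

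\begin{lem}\label{est}
Let $0\le r\le\frac12$, $x_0\in\cH_r$ and $w\in L^2(0,\infty;\R^M)$. Then
$x\in C([0,\infty);\cH_r)$ and
\begin{align}\label{apriori}
\sup_{t\ge0}|x(t)|_r+\|A^{r+\frac12}y\|+\|v\|\le C\big(|x_0|_r+\|w\|\big).
\end{align}
\end{lem}

\begin{proof}
By Lemma \ref{stab} and Young's convolution inequality, the right-hand side
bounds $\sup_t|x(t)|_0$ and $\|x\|$. Hence it bounds $\|v\|$ and $\|g\|$, with
$g$ as in \eqref{heat}. From $y_j'+\lambda_jy_j=g_j$ we get
$(y_j^2)'+\lambda_jy_j^2\le g_j^2/\lambda_j$. Since $2r\le1$, this gives
\[
\lambda_j^{2r}\sup_{t\ge0}y_j^2+\lambda_j^{2r+1}\int_0^\infty y_j^2\,dt
\le2\lambda_j^{2r}y_j(0)^2+2\lambda_1^{2r-1}\int_0^\infty g_j^2\,dt .
\]
Summing over $j$ proves \eqref{apriori}. It also shows that the Fourier series
of $A^ry$ converges uniformly in $t$, which gives the continuity.
\end{proof}

\section{Internal stabilization and the Riccati equation}

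We can now state the main result. In part (b) we write
$\mathbf m(t)=A\int_0^te^{-\delta(t-s)}\by(s)\,ds$ for the memory term of
\eqref{pide}.

\begin{thm}[Main Theorem]\label{main}
Let $\alpha\in[\frac12,\frac34]$ and $0<\gamma<\delta$, and let
$\psi_1,\dots,\psi_M$ satisfy \eqref{rank}.

\smallskip\noindent
{\rm(a)} For every sufficiently small $\varepsilon>0$, the self-adjoint operator
$R=R_0P+\varepsilon A^{2\alpha-1}$ satisfies, with constants $0<a_1<a_2$ and
$C_1>0$,
\begin{align}
a_1|A^{\alpha-\frac12}y|^2\le(Ry,y)&\le a_2|A^{\alpha-\frac12}y|^2
&&\text{for all }y\in D(A^{\alpha-\frac12}),\label{i}\\
|Ry|&\le C_1|A^{2\alpha-1}y|
&&\text{for all }y\in D(A^{2\alpha-1}).\label{ii}
\end{align}
For each $\by_0\in D(A^{\alpha-\frac12})$, the system \eqref{pide} with the
feedback
\begin{align}\label{fba}
u(t)=-\sum_{j=1}^M\big(B\psi_j,R\by(t)\big)\psi_j
\end{align}
has a unique solution, and
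\begin{equation}\label{decay}
\begin{aligned}
|A^{\alpha-\frac12}\by(t)|&\le Ce^{-\gamma t}|A^{\alpha-\frac12}\by_0|
\quad\text{for all }t\ge0,\\
\int_0^\infty e^{2\gamma t}|A^\alpha\by(t)|^2\,dt
&\le C|A^{\alpha-\frac12}\by_0|^2 .
\end{aligned}
\end{equation}

\smallskip\noindent
{\rm(b)} There are a self-adjoint operator $\hR$, which also satisfies
\eqref{i} and \eqref{ii}, and operators $S,T\in\mathcal L(H)$ with $T=T^*$, such
that the algebraic Riccati equation
\begin{multline}\label{are}
\big(Ay+m-\gamma y,\ \hR y+Sm\big)+\big(\nu m-Ay,\ S^*y+Tm\big)\\
+\frac12\sum_{j=1}^M\big(B\psi_j,\hR y+Sm\big)^2=\frac12|A^\alpha y|^2
\end{multline}
holds for all $y\in D(A)$ and $m\in H$. For each
$\by_0\in D(A^{\alpha-\frac12})$, the system \eqref{pide} with the feedback
\begin{align}\label{fbb}
u(t)=-\sum_{j=1}^M\big(B\psi_j,\hR\by(t)+S\mathbf m(t)\big)\psi_j
\end{align}
has a unique solution, and \eqref{decay} holds. In the variables of
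\eqref{sys}, this feedback minimizes $\|A^\alpha y\|^2+\|v\|^2$, and the minimum
is $(\hR\by_0,\by_0)$.
\end{thm}

The last sentence shows that $\hR$ is the operator defined in the proof in
\cite{DMM}. The identity \eqref{printed} and the feedback of \cite{DMM} are
\eqref{are} and \eqref{fbb} with $S$ and $T$ left out.

\begin{proof}
We work with \eqref{sys}. Recall that $\rho=\alpha-\frac12$ and
$2\rho\le\frac12\le\alpha$. The estimates \eqref{decay} say that
$\sup_t|A^\rho y(t)|+\|A^\alpha y\|\le C|A^\rho\by_0|$.

\medskip\noindent
\emph{Part} (a). The operator $R_0P$ is bounded, symmetric and nonnegative. So
$R$ is self-adjoint on $D(A^{2\rho})$ and satisfies \eqref{i} and \eqref{ii}.
The feedback \eqref{fba} is $v=-F^*Ry$, which by \eqref{w} means
\[
w=-\varepsilon F^*A^{2\rho}y .
\]
Take $x_0=(\by_0,0)$ and regard the right-hand side as an affine function of
$w\in L^2(0,\infty;\R^M)$. By Lemma \ref{est} with $r=\rho$, its norm is at most
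$C\varepsilon(|A^\rho\by_0|+\|w\|)$, and its Lipschitz constant is at most
$C\varepsilon$. If $C\varepsilon\le\frac12$, it has a fixed point with
$\|w\|\le|A^\rho\by_0|$. Now \eqref{apriori} gives \eqref{decay}.

For uniqueness, consider the difference of two closed-loop solutions. It has
$x_0=0$, and $x(t)$ depends only on the restriction of $w$ to $(0,t)$. By
\eqref{ii} and Lemma \ref{est} with $r=\frac12$,
\begin{align}\label{uniq}
|w(t)|^2\le C|x(t)|_{1/2}^2\le C\int_0^t|w(s)|^2\,ds
\quad\text{for almost every }t .
\end{align}
Gronwall's lemma gives $w=0$, hence $x=0$.

\medskip\noindent
\emph{Part} (b), \emph{Step 1: the optimal pair.} Call a solution $(x,v)$ of
\eqref{sys} admissible if $x_0\in\cH_\rho$ and its output $(A^\alpha y,v)$
belongs to $L^2(0,\infty;H\times\R^M)$. By \eqref{w} and Lemma \ref{est}, the
admissible pairs are exactly those with $x_0\in\cH_\rho$ and $w\in L^2$, and
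\begin{align}\label{equiv}
C^{-1}\|w\|\le\|A^\alpha y\|+\|v\|\le C\big(|x_0|_\rho+\|w\|\big).
\end{align}
So the outputs with $x_0=0$ form a closed subspace $\mathcal N$, and the outputs
with a given $x_0$ form a translate of $\mathcal N$. This translate contains
exactly one element orthogonal to $\mathcal N$. It is the element of least norm,
and it depends linearly on $x_0$. We call the corresponding pair optimal.

Comparing it with the pair given by $w=0$, we see from \eqref{equiv} that the
optimal pair has $\|w\|\le C|x_0|_\rho$. By Lemma \ref{est}, if
$\rho\le r\le\frac12$ and $x_0\in\cH_r$, the optimal pair satisfies
\begin{align}\label{opt}
x\in C([0,\infty);\cH_r),\qquad
\sup_{t\ge0}|x(t)|_r+\|A^{r+\frac12}y\|+\|v\|\le C|x_0|_r .
\end{align}
For $r=\rho$ and $x_0=(\by_0,0)$ this gives \eqref{decay}.

\medskip\noindent
\emph{Step 2: the operators.} For $(x,v)$ optimal and $(\bar x,\bar v)$
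admissible, put
\begin{align}\label{pi}
\pi(x_0,\bar x_0)=\int_0^\infty\big[(A^\alpha y,A^\alpha\bar y)
+v\cdot\bar v\big]\,dt .
\end{align}
By orthogonality to $\mathcal N$, the integral is the same for all admissible
pairs starting at $\bar x_0$. Choosing the optimal one shows that $\pi$ is a
bounded symmetric bilinear form on $\cH_\rho$ and that $\pi(x_0,x_0)$ is the
minimal cost. Now choose instead the pair with $\bar w=0$, and let
$x_0\in\cH_{2\rho}$. Then \eqref{opt} with $r=2\rho$ and \eqref{apriori} with
$r=0$ give
\[
|\pi(x_0,\bar x_0)|\le\|A^{2\rho+\frac12}y\|\,\|A^{\frac12}\bar y\|
+\|v\|\,\|\bar v\|\le C|x_0|_{2\rho}\,|\bar x_0|_0 .
\]
Since $\cH_\rho$ is dense in $\cH_0$, there is
$\Pi\in\mathcal L(\cH_{2\rho},\cH_0)$ with
$\pi(x_0,\bar x_0)=(\Pi x_0,\bar x_0)$. By symmetry it has the form
\[
\Pi(y,m)=(\hR y+Sm,\ S^*y+Tm),\qquad S,T\in\mathcal L(H),\quad T=T^*,
\]
where $\hR$ satisfies \eqref{ii}.

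Next let $(x,v)$ be optimal with $x_0=(\by_0,0)\in\cH_\rho$. Young's inequality
gives $\|A^{\alpha-1}m\|\le\nu^{-1}\|A^\alpha y\|$, so \eqref{sys} gives
$\|A^{\alpha-1}y'\|\le C(\|A^\alpha y\|+\|v\|)$. Each $y_j$ lies in
$H^1(0,\infty)$. Integrating $\lambda_j^{2\rho}(y_j^2)'$ and summing over $j$,
we obtain
\[
|A^\rho\by_0|^2=-2\int_0^\infty(A^{\alpha-1}y',A^\alpha y)\,dt
\le C\,\pi(x_0,x_0).
\]
Thus the form $\pi((\by_0,0),(\by_0,0))$ is equivalent to $|A^\rho\by_0|^2$, and
so it is closed on $D(A^\rho)$. Its self-adjoint operator agrees with $\hR$ on
$D(A^{2\rho})$. We denote it again by $\hR$, and it satisfies \eqref{i}.

\medskip\noindent
\emph{Step 3: the feedback law.} The part of an optimal pair after a time $h$ is
optimal for the initial state $x(h)$, since a cheaper continuation would lower
the total cost. So \eqref{pi} gives, for $(x,v)$ optimal and $(\bar x,\bar v)$
admissible,
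\begin{align}\label{dp}
\pi\big(x(h),\bar x(h)\big)-\pi(x_0,\bar x_0)
=-\int_0^h\big[(A^\alpha y,A^\alpha\bar y)+v\cdot\bar v\big]\,ds .
\end{align}
Almost every $t$ is a Lebesgue point of $v$ and of $|A^\alpha y|$ at which
$y(t)\in D(A^\alpha)$. Fix such a $t$. Then $x(t)\in\cH_{1/2}$, so
$\Pi x(t+h)\to\Pi x(t)$ as $h\downarrow0$, by \eqref{opt}.

Given $c\in\R^M$, take $\bar x_0=0$ and $\bar w=c\,\chi_{[0,1]}$. Then $\bar v$
is continuous on $[0,1]$ with $\bar v(0)=c$. By Lemma \ref{der},
$\bar x(h)/h\to\sF c$ and $A^\alpha\bar y(h)\to0$. Apply \eqref{dp} to the
optimal pair starting at $x(t)$, divide by $h$ and let $h\downarrow0$. We find
$(\Pi x(t),\sF c)=-v(t)\cdot c$. Hence
\begin{align}\label{law}
v=-\sF^*\Pi x=-F^*(\hR y+Sm)\quad\text{almost everywhere},
\end{align}
which is \eqref{fbb}. This law is bounded on $\cH_{1/2}$, so the argument
\eqref{uniq} shows that its closed loop has no other solution.

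\medskip\noindent
\emph{Step 4: the Riccati equation.} Let $x_0\in\cH_1$. By \eqref{opt} and
\eqref{law}, the optimal control is continuous. Take $(\bar x,\bar v)=(x,v)$ in
\eqref{dp}. The left-hand side is then $(\Pi(x(h)+x_0),x(h)-x_0)$. Dividing by
$h$ and using Lemma \ref{der}, we get
\[
2\big(\Pi x_0,\sA x_0+\sF v(0)\big)=-|A^\alpha y(0)|^2-|v(0)|^2 .
\]
Since $v(0)=-\sF^*\Pi x_0$, this says
\[
-(\sA x_0,\Pi x_0)+\tfrac12|\sF^*\Pi x_0|^2=\tfrac12|A^\alpha y(0)|^2 ,
\]
which is \eqref{are}.
\end{proof}

\subsection{Failure of the uncorrected identity}
The identity \eqref{printed} contains a free time $t$ and a history $y(s)$. In
\cite{DMM} it is derived for all $t\ge0$ along closed-loop trajectories and then
stated for vectors $y\in D(A)$. It fails in both readings, whatever $A$, $B$ and
$M$ are.

\begin{prop}\label{false}
Let $R$ satisfy \eqref{i} and \eqref{ii}, and suppose that \eqref{printed} holds
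at $t=0$ for all $y\in D(A)$. Let $y(\cdot)$ be either the constant $\phi_1$, or
the first component of a solution of \eqref{sys} with $x_0=(\phi_1,0)$ and
continuous control. Then \eqref{printed} fails along $y(\cdot)$ at every
sufficiently small $t>0$ for which $y(t)\in D(A)$.
\end{prop}

\begin{proof}
Let $m(t)$ be the integral term in \eqref{printed}. Subtract the identity at
time $0$, applied to the vector $y(t)$, from the identity at time $t$. What
remains is $(m(t),Ry(t))=0$. However, $m(t)/t\to\lambda_1\phi_1$ and
$Ry(t)\to R\phi_1$ as $t\downarrow0$. This is clear in the first case, and it
follows from Lemma \ref{der} and \eqref{ii} in the second. By \eqref{i},
$(m(t),Ry(t))/t\to\lambda_1(R\phi_1,\phi_1)>0$.
\end{proof}

The second case covers the closed-loop trajectory starting at $\phi_1$. Indeed,
by \eqref{ii} and Lemma \ref{est} with $r=\frac12$, its control is continuous
and $y(t)\in D(A)$ for almost every $t$.

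\begin{rem}
Even the single instance $t=0$ of \eqref{printed} may have no solution. Take
$B=I$, $\delta=2$, $\gamma=1$ and the eigenvalues $\frac14,1,1,4,5,6,\dots$. Then
$\lambda_*=\frac12$ and $M=1$, and \eqref{rank} holds with $\psi_1=\phi_1$. For
any $\psi_1$ and any linear $R$ defined on $D(A)$, there is a nonzero
$y\in\operatorname{span}\{\phi_2,\phi_3\}$ with $(\psi_1,Ry)=0$. For this $y$,
\eqref{printed} at $t=0$ reads $0=\frac12|y|^2$.
\end{rem}

\section{Applications to viscoelastic fluids}

Let $O\subset\R^2$ be a smooth bounded connected domain and let $O_0\subset O$
be open and nonempty. Let $\mathbb P$ be the Helmholtz projection, $H=U$ its
range, $A=-\mu\mathbb P\Delta$ the Stokes operator with Dirichlet conditions and
viscosity $\mu>0$, and $Bu=\mathbb P(\chi_{O_0}u)$. The Oldroyd model linearized
at rest, and the linear Jeffreys model with zero initial stress, have the form
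\eqref{pide} with a constant $b>0$ in front of the integral (see
\cite[Section 7]{DMM}). Using $bt$ as the time variable reduces them to
\eqref{pide}, with $A$, $B$, $\delta$ and $\gamma$ divided by $b$.

An eigenfunction $\phi$ of $A$ with eigenvalue $\lambda$ solves the elliptic
equation $\Delta(\mu\Delta+\lambda)\phi=0$, because its pressure is harmonic. So
$\phi$ is analytic in $O$, and $(B\phi,\phi)=\int_{O_0}|\phi|^2\,dx>0$. Remark
\ref{gen} therefore applies with $U_0=X_u$. By Theorem \ref{main}(a), both
models are stabilized at any rate $0<\gamma<\delta$ by a memoryless feedback
acting in $O_0$. The number of actuators is the largest multiplicity of an
unstable mode.

\section{Further Remarks}

The restriction $\gamma<\delta$ gives $\kappa>0$, which is the lower bound on
the complex gain in Lemma \ref{stab}. The restriction $\alpha\le\frac34$ allows
the choice $r=2\alpha-1$ in Lemma \ref{est}, and this choice replaces the
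adjoint equation in the proof of \eqref{ii}. Both restrictions are those of
\cite[Theorem 5.1]{DMM}. We have not treated the rates
$\delta\le\gamma<\delta+1$, for which we refer to \cite{AM,SAMN}. We also make
no claim that the optimal feedback \eqref{fbb} remains stabilizing when its term
$S\mathbf m$ is removed.

\begin{thebibliography}{99}

\bibitem{AB} P. Acquistapace and F. Bucci, \emph{Riccati-based solution to the
optimal control of linear evolution equations with finite memory},
arXiv:2303.05343.

\bibitem{ABM} W. Akram, M. Bag and M. T. Mohan, \emph{Stabilizability of 2D and
3D Navier--Stokes equations with memory around a non-constant steady state},
arXiv:2502.00517.

\bibitem{AM} W. Akram and D. Mitra, \emph{Local stabilization of viscous Burgers
equation with memory}, Evol. Equ. Control Theory \textbf{11} (2022).

\bibitem{Ar} E. S. Armstrong, \emph{An extension of Bass' algorithm for
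stabilizing linear continuous constant systems}, IEEE Trans. Automat. Control
\textbf{20} (1975).

\bibitem{BaT} M. Badra and T. Takahashi, \emph{Stabilization of parabolic
nonlinear systems with finite dimensional feedback or dynamical controllers:
application to the Navier--Stokes system}, SIAM J. Control Optim. \textbf{49}
(2011), 420--463.

\bibitem{Ba} V. Barbu, \emph{Feedback stabilization of Navier--Stokes
equations}, ESAIM Control Optim. Calc. Var. \textbf{9} (2003), 197--205.

\bibitem{BT} V. Barbu and R. Triggiani, \emph{Internal stabilization of
Navier--Stokes equations with finite-dimensional controllers}, Indiana Univ.
Math. J. \textbf{53} (2004), 1443--1494.

\bibitem{BK} T. Breiten and K. Kunisch, \emph{Riccati-based feedback control of
the monodomain equations with the FitzHugh--Nagumo model}, SIAM J. Control
Optim. \textbf{52} (2014).

\bibitem{DMM} S. Dharmatti, U. Manna and D. Mukherjee, \emph{Internal
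stabilization of a class of parabolic integro-differential equations:
application to viscoelastic fluids}, arXiv:1706.05041 (June 2017).

\bibitem{HP} A. Halanay and L. Pandolfi, \emph{Approximate controllability and
lack of controllability to zero of the heat equation with memory},
arXiv:1404.2745.

\bibitem{Ka} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed.,
Springer, 1976, Chapters VI and IX.

\bibitem{KMR} A. Khan, S. Mahajan and S. S. Rodrigues, \emph{Dynamic
output-based feedback stabilizability for linear parabolic equations with
memory}, arXiv:2504.20235.

\bibitem{Mu} I. Munteanu, \emph{Stabilization of semilinear heat equations, with
fading memory, by boundary feedbacks}, J. Differential Equations \textbf{259}
(2015).

\bibitem{SAMN} B. P. K. Sistla, W. Akram, D. Mitra and V. Natarajan, \emph{LQR
based $\omega$-stabilization of a heat equation with memory}, IMA J. Math.
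Control Inform. \textbf{42} (2025), dnaf030; arXiv:2504.01098.

\bibitem{SN} B. P. K. Sistla and V. Natarajan, \emph{LQR based stabilization of
an 1D heat equation with advection and memory effects}, arXiv:2606.18761.

\bibitem{Tu} S. E. Tuna, \emph{LQR-based coupling gain for synchronization of
linear systems}, arXiv:0801.3390.

\end{thebibliography}

\end{document}
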